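# Generic Persistence of Stationary Points in Convergent Sequences of Linearly Perturbed Problems: The Hölder Exponent 1 − 2/d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower-$C^{1,\theta}$ function on an open subset of $\mathbb R^d$, $d\ge2$, for instance a function with $\theta$-Hölder gradient. It is approximated locally uniformly by locally Lipschitz functions whose subgradients cluster only at subgradients of $f$. We show that if $\theta>1-2/d$, then after a generic linear perturbation every stationary point is a limit of exact stationary points of every such approximating sequence. This fails for $0<\theta<1-2/d$. For no $\theta<1$ can "generic" be replaced by "almost every." The positive result extends to Kuhn–Tucker points with bounded multiplier sets. The endpoint $\theta=1-2/d$ is not decided.

## 1. INTRODUCTION

Our subject is sequences of nonconvex problems

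$$P(v):\quad\text{minimize } f(x)-\langle x,v\rangle\ \text{ over } x\in U. \tag{1.1}$$

Here $U\subset\mathbb R^d$ is open, $d\ge2$, and $f$ is locally Lipschitz. Constraints are admitted in Section 5. We follow all the stationary points of $P(v)$, saddle points included. Thus for $\varepsilon\ge0$ we put

$$\Sigma(v,\varepsilon)=\{x\in U\mid \operatorname{dist}(v,\partial f(x))\le\varepsilon\}, \tag{1.2}$$

where $\partial f$ is Clarke's subdifferential. The corresponding set for a function $f_n$ is $\Sigma_n(v,\varepsilon)$.

McLinden [13] studied global solutions of such sequences by means of two inclusions. Cluster points of approximate solutions solve the limit problem, with no need for convexity [13, Theorem 5]. Conversely, each solution of a convex limit problem is a limit of exact solutions of convex approximating problems, provided the parameters $v_n\to v$ are suitably chosen [13, Theorem 4]. In his Section 6 he proposed that strong stability of solutions should be a generic property of $v$. We ask when the converse inclusion holds for generic $v$ without convexity, for every stationary point, and with no freedom to choose $v_n$.

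For locally Lipschitz functions on $U$ we write $f_n\to f$ if

$$f_n \text{ tends to } f \text{ uniformly on compact subsets of } U, \tag{1.3}$$

$$\overline{\lim}\;G(\partial f_n)\subset G(\partial f). \tag{1.4}$$

Here $G$ denotes the graph, and set limits are taken relative to $U\times\mathbb R^d$ or to $U$. Condition (1.4) says that cluster points of stationary points are stationary. It holds, for example, under locally uniform convergence of continuous gradients. The question is whether

$$\Sigma(v,0)\subset\underline{\lim}\;\Sigma_n(v_n,0)\quad\text{whenever } f_n\to f \text{ and } v_n\to v. \tag{1.5}$$

Condition (1.4) cannot be omitted. For $f=x_1x_2$ and $f_n=f+n^{-1}\sin nx_2$, the only point of $\Sigma_n((a,b),0)$ is $(b-\cos na,\,a)$. For no $(a,b)$ does it converge to $(b,a)$. The corresponding difficulty for Γ-convergence is discussed by Jerrard and Sternberg [7].

For $f\in C^2$, Sard's theorem makes all stationary points nondegenerate for almost every $v$. This classical argument of Morse was carried over to nonlinear programming by Spingarn and Rockafellar [16]. Drusvyatskiy, Ioffe and Lewis [3] obtained a counterpart for semialgebraic functions. For $f\in C^{1,1}$ and uniformly convergent gradients, the area formula and degree theory still give (1.5) almost everywhere.

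Other results address different versions of the question. Nonconvex extensions of Attouch's theorem, such as Poliquin's [15], choose $v_n$ to suit the point. Results in the manner of Fort [4] perturb within a whole function space; see also Topalova and Zlateva [17] for global minima. Convergence of critical points under regularity hypotheses is studied in [12].

Below $C^{1,1}$ there may be no Hessian at any point. We call a locally Lipschitz $f$ *lower-$C^{1,\theta}$*, where $0<\theta\le1$, if for each compact convex $K\subset U$ there is $H>0$ such that

$$f(x')\ge f(x)+\langle x'-x,p\rangle-H|x'-x|^{1+\theta},\qquad \forall x,x'\in K,\ \forall p\in\partial f(x) \tag{1.6}$$

(cf. Daniilidis and Malick [2]). The class contains the $C^{1,\theta}$ functions and the finite convex functions. It is closed under sums and finite maxima. Hölder conditions are understood locally throughout.

Our main result, Theorem 2, is that (1.5) holds on a dense $G_\delta$ set of parameters whenever $f$ is lower-$C^{1,\theta}$ with $\theta>1-2/d$. For $0<\theta<1-2/d$, Theorem 4 gives a $C^{1,\theta}$ function for which (1.5) fails at every $v$. We do not settle the endpoint. The closest earlier work at low regularity that we know is Korobkov's description [10] of planar $C^1$ functions whose gradients have nowhere dense range.

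Section 2 collects the tools. Section 3 gives a topological criterion which requires no Hölder condition. Section 4 verifies that criterion by a projection theorem and proves the main result. Constraints are treated in Section 5 and the counterexample in Section 6. Section 7 shows that the exceptional parameters can have positive measure, even when $f\in C^{1,\theta}$ for all $\theta<1$.

## 2. PRELIMINARIES

The sets $\partial f(x)$ are nonempty, compact and convex. The multifunction $\partial f$ is locally bounded, and its graph is closed in $U\times\mathbb R^d$ [1]. Passage to the limit in (1.6) shows that (1.3) implies (1.4) if the $f_n$ satisfy (1.6) with constants independent of $n$.

The letter $B$ denotes an open ball with $\bar B\subset U$. We say that $v$ is *persistent in $B$*, and write $v\in S(B)$, if every sequence $f_n\to f$ satisfies $v\in\partial f_n(\bar B)$ for all large $n$.

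**LEMMA 1.** *The set $S(B)$ is open. If $v\in S(B)$, $v_n\to v$ and $f_n\to f$, then $\Sigma_n(v_n,0)$ meets $\bar B$ for all large $n$.*

*Proof.* The second assertion follows from $f_n+\langle\cdot,v-v_n\rangle\to f$.

For the first, let $v_j\to v$ with $v_j\notin S(B)$. Choose increasing compact sets $K_j\subset U$ whose interiors cover $U$. For each $j$, some sequence converging to $f$ has infinitely many terms $g$ with $v_j\notin\partial g(\bar B)$. Take such a term $g_j$ so late that

- $|g_j-f|\le1/j$ on $K_j$;
- each $(x,p)\in G(\partial g_j)$ with $x\in K_j$ and $|p|\le j$ lies within $1/j$ of $G(\partial f)$.

Then $g_j+\langle\cdot,v-v_j\rangle\to f$, and this sequence shows that $v\notin S(B)$. ∎

**LEMMA 2.** *Let $g$ be locally Lipschitz on $U$. Let $K\subset U$ be compact and $E\subset\mathbb R^d$ closed, with $\partial g(K)\cap E=\emptyset$. Then the mollifications $g^\tau$ satisfy $\nabla g^\tau(K)\cap E=\emptyset$ for all small $\tau>0$.*

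*Proof.* Otherwise there are $\tau_j\downarrow0$ and $x_j\to x$ in $K$ with $\nabla g^{\tau_j}(x_j)\in E$. These vectors are averages of gradients of $g$ over sets shrinking to $x$. Since $\partial g$ is upper semicontinuous with compact convex values, they have a cluster point in $\partial g(x)\cap E$, a contradiction. ∎

We shall also use Marstrand's projection theorem [11]. Here $\dim$ is Hausdorff dimension.

**THEOREM 1** (Marstrand). *If $A\subset\mathbb R^2$ is compact, then for almost every $t\in\mathbb R$,*

$$\dim\{c+tq\mid(q,c)\in A\}=\min\{1,\dim A\}.$$

## 3. A CRITERION FOR PERSISTENCE

Sort the stationary points of $P(v)$ according to their objective values:

$$C(v,c)=\{x\in\Sigma(v,0)\mid f(x)-\langle x,v\rangle=c\}. \tag{3.1}$$

For smooth $f$ this is the set along which a given hyperplane is tangent to the graph. We call it a *contact set*. It is closed in $U$.

An isolated stationary point can disappear under approximation, as the origin does for $x_1^3+x_2^2$. The next result shows that this cannot happen for all nearby parameters as well.

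**PROPOSITION 1.** *Let $f$ be locally Lipschitz, let $x_0\in C(v_0,c_0)$, and suppose that*

$$f(x)\ge f(x_0)+\langle x-x_0,v_0\rangle-o(|x-x_0|). \tag{3.2}$$

*Assume that $x_0$ has an open neighborhood $N$, with $\bar N\subset B$, whose boundary misses $C(v_0,c_0)$. Then $v_0$ belongs to the closure of $S(B)$.*

The statement was suggested by the behavior of microsupports under the Legendre transformation [8]. Patching over the parameters with a loss depending only on dimension is an idea found in Guillermou and Viterbo [6]. The proof below uses only descent flows and Brouwer degree.

*Proof.* We may assume $x_0=0$, $v_0=0$ and $f(0)=c_0=0$. Put $F(x,v)=f(x)-\langle x,v\rangle$ and $M=2^d$. Suppose that a ball $D=\{v\mid |v|\le\eta\}$, $\eta>0$, misses $S(B)$.

*Choice of constants.* Pick $a>0$ so that the compact set

$$T=\{x\mid\operatorname{dist}(x,\operatorname{bd}N)\le a\}$$

lies in $B$ and misses $C(0,0)$. In particular $0\notin T$. By compactness there is $\kappa>0$ such that every subgradient of $f$ on

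$$T'=\{x\in T\mid |f(x)|\le3\kappa\}$$

has norm greater than $3\kappa$. Decrease $\eta$ so that $\eta\le\kappa$ and $\eta|x|\le\kappa$ on $\bar B$. Then choose positive $\lambda,\rho,\delta$, in that order, so that

$$\lambda\le\kappa,\qquad 2M\lambda<a\kappa, \tag{3.3}$$

$$\eta\rho<\lambda,\qquad f(x)\ge-\eta|x|/2\ \text{ for }|x|\le\rho, \tag{3.4}$$

$$(2M+1)\delta<\eta\rho/4. \tag{3.5}$$

The choice in (3.4) is possible by (3.2).

*Approximations without stationary points.* Let $w\in D$. Since $w\notin S(B)$, conditions (1.3), (1.4) and Lemma 2 provide a function $g_w$, smooth near $\bar B$, such that

$$|g_w-f|\le\delta\ \text{ on }\bar B,\qquad |\nabla g_w|>2\kappa\ \text{ on }T',\qquad w\notin\nabla g_w(\bar B). \tag{3.6}$$

The open sets $\mathbb R^d\setminus\nabla g_w(\bar B)$ cover $D$. Take a cubical grid which is fine compared with a Lebesgue number of this cover, and enlarge each cube concentrically by the factor $3/2$. We obtain functions $g_1,\dots,g_J$ among the $g_w$, and continuous $\chi_1,\dots,\chi_J:D\to[0,1]$, with these properties:

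- the support of $\chi_i$ misses $\nabla g_i(\bar B)$;
- at each $v\in D$, at most $M$ of the $\chi_i$ are nonzero, and at least one equals $1$.

Write $F_i(x,v)=g_i(x)-\langle x,v\rangle$.

*The deformation.* For $v\in D$ define a path $X_s(v)$, $0\le s\le J$, starting at $X_0(v)=0$. For $s\in[i-1,i]$, obtain $X_s(v)$ from $X_{i-1}(v)$ by following

$$\dot x=-\max\{F_i(x,v)+\lambda,\,0\}\,\frac{\nabla_xF_i(x,v)}{|\nabla_xF_i(x,v)|^2} \tag{3.7}$$

for time $3\chi_i(v)(s-i+1)$. Nothing is done if $\chi_i(v)=0$. Along (3.7), the quantity $F_i+\lambda$ decays like $e^{-t}$ if it starts positive. Otherwise the point stays fixed.

Consider the path as long as it remains in $\bar N$. At most $M$ stages are active. Each raises $F$ by at most $2\delta$, because $F_i$ does not increase. Also $F_i>-\lambda$ whenever the point moves. Hence

$$-\lambda-\delta\le F(X_s(v),v)\le2M\delta. \tag{3.8}$$

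It follows that $|f|\le3\kappa$ along the path. It also follows that $F_i+\lambda\le2\lambda$ at the start of stage $i$, so $F_i$ drops by at most $2\lambda$ during that stage.

Whenever the path is in $T$ it is therefore in $T'$, where $|\nabla_xF_i|\ge\kappa$. There its speed is at most $\kappa^{-1}$ times the rate of decrease of $F_i$. Its total length in $T$ is thus at most $2M\lambda/\kappa<a$. Since it starts outside $T$, it cannot reach $\operatorname{bd}N$.

Consequently $X_s(v)$ is defined on all of $[0,J]\times D$. It is continuous, by continuous dependence in (3.7) and the condition on the supports of the $\chi_i$.

After a stage with $\chi_i(v)=1$ we have $F_i\le-\lambda+2\lambda e^{-3}<-3\lambda/4$. Allowing for the later stages gives

$$F(X_J(v),v)\le-3\lambda/4+(2M+1)\delta<-\lambda/2,\qquad\forall v\in D. \tag{3.9}$$

*The degree.* Put $\Phi_s(v)=X_s(v)+\rho v/\eta$. If $\Phi_s(v)=0$, then (3.4) yields

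$$F(X_s(v),v)\ge-\rho|v|/2+\rho|v|^2/\eta. \tag{3.10}$$

For $|v|=\eta$ the right side is $\eta\rho/2$, which conflicts with (3.8) and (3.5). So no $\Phi_s$ vanishes on the boundary of $D$. Since $\Phi_0$ has degree one, $\Phi_J$ has a zero in $D$. At that zero, (3.10) gives $F\ge-\eta\rho/2>-\lambda/2$. This contradicts (3.9). ∎

## 4. BEHAVIOR OF $\Sigma(v,\varepsilon)$ FOR GENERIC $v$

We come to the main result. The set of good parameters depends only on the limit function.

**THEOREM 2.** *Assume that $f$ is lower-$C^{1,\theta}$ on an open set $U\subset\mathbb R^d$, where $d\ge2$ and $1-2/d<\theta\le1$. Then there is a dense $G_\delta$ set $\mathcal G\subset\mathbb R^d$ such that*

$$\underline{\lim}\;\Sigma_n(v_n,\varepsilon_n)=\overline{\lim}\;\Sigma_n(v_n,\varepsilon_n)=\Sigma(v,0) \tag{4.1}$$

*whenever $v\in\mathcal G$, $v_n\to v$, $0\le\varepsilon_n\to0$, and $f_n\to f$ in the sense of (1.3), (1.4).*

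To apply Proposition 1 we must enclose points of contact sets in small neighborhoods. The next result allows this for almost every $v$, at all levels $c$ simultaneously. A *box* is a product of nondegenerate compact intervals with rational endpoints.

**PROPOSITION 2.** *Under the hypotheses of Theorem 2, almost every $v$ has the following property. For every $c\in\mathbb R$ and every box $K\subset U$, the projection of $C(v,c)\cap K$ on each coordinate axis has empty interior.*

*Proof.* Put $m=d-1$, and write $x=(y,t)$ and $v=(p,q)$ in $\mathbb R^m\times\mathbb R$. Fix a box $Q\times I\subset U$. Let $A$ be the compact set of triples $(p,q,c)$ such that $C((p,q),c)$ meets $Q\times\{t\}$ for every $t\in I$.

There are countably many boxes, and the coordinates play symmetric roles. It therefore suffices to show that the projection of $A$ on the variables $(p,q)$ is a null set.

Define

$$V(p,t)=\{f(y,t)-\langle y,p\rangle\mid y\in Q,\ (p,q)\in\partial f(y,t)\text{ for some }q\}.$$

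Then

$$c+tq\in V(p,t),\qquad\forall(p,q,c)\in A,\ \forall t\in I. \tag{4.2}$$

We estimate the size of $V(p,t)$ by counting cubes, as in quantitative forms of Sard's theorem [19].

For $0<r\le1$, let $Q_j$ be the closed cubes of side $r$ with centers $z_j\in r\mathbb Z^m$ which meet $Q$. Put

$$E_j(t)=\{p\mid(p,q)\in\partial f(y,t)\text{ for some }y\in Q\cap Q_j\text{ and some }q\}.$$

Let $N_r(p,t)$ be the number of $j$ with $p\in E_j(t)$. This is a finite sum of characteristic functions of compact subsets of $\mathbb R^m\times I$.

Let $H$ be the constant in (1.6) for $Q\times I$. Apply (1.6) in both directions to two points with the same $t$. It shows that the values contributed to $V(p,t)$ by a single cube differ by at most $H(\sqrt m\,r)^{1+\theta}$. Thus

$$V(p,t)\text{ is covered by }N_r(p,t)\text{ sets of diameter at most }H(\sqrt m\,r)^{1+\theta}. \tag{4.3}$$

We claim that, with $C_1$ independent of $r$ and $t$,

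$$\int_{\mathbb R^m}N_r(p,t)\,dp\le C_1r^{-(1-\theta)m}. \tag{4.4}$$

We use Minty's device of adding a multiple of the identity. Put $\Lambda=17Hr^{\theta-1}$. Suppose that $E_j(t)+\Lambda z_j$ meets $E_k(t)+\Lambda z_k$, and that $\ell=|z_j-z_k|\ge2\sqrt m\,r$. Then $p-p'=-\Lambda(z_j-z_k)$ for some $p,p'$ arising at points $y\in Q\cap Q_j$ and $y'\in Q\cap Q_k$. The vector $y-y'$ is within $\ell/2$ of $z_j-z_k$. Adding two instances of (1.6) therefore gives

$$\tfrac12\Lambda\ell^2\le-\langle y-y',p-p'\rangle\le2H|y-y'|^{1+\theta}\le8H\ell^{1+\theta}.$$

This says $(\ell/r)^{1-\theta}\le16/17$, which is impossible.

Hence the sets $E_j(t)+\Lambda z_j$ overlap with multiplicity bounded in terms of $m$. They all lie in a ball of radius $O(r^{\theta-1})$, because $\partial f$ is bounded on $Q\times I$. Summing their measures proves (4.4).

The hypothesis $\theta>1-2/d$ is equivalent to $(1-\theta)m<1+\theta$. Choose $s\in(0,1)$ with $(1-\theta)m<s(1+\theta)$, and let $r\to0$ along a sequence. By (4.4) and Fatou's lemma,

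$$\liminf\, r^{s(1+\theta)}N_r(p,t)=0\quad\text{for almost every }(p,t)\in\mathbb R^m\times I.$$

For these pairs, (4.3) gives $\dim V(p,t)\le s$.

Now consider the compact planar sets $A_p=\{(q,c)\mid(p,q,c)\in A\}$. By (4.2) and Fubini's theorem, almost every $p$ satisfies

$$\dim\{c+tq\mid(q,c)\in A_p\}\le s\quad\text{for almost every }t\in I.$$

Theorem 1 forces $\dim A_p\le s<1$. The projection of $A_p$ on the $q$-axis is then null. A second application of Fubini's theorem finishes the proof. ∎

*Proof of Theorem 2.* Let $B$ have rational center and radius, and let $B'$ be the concentric closed ball of half the radius. By Lemma 1 the set

$$Z(B)=\partial f(B')\setminus S(B)$$

is compact. We show that it has empty interior.

Otherwise its interior contains some $v_0$ with the property in Proposition 2. Pick $x_0\in B'$ and $c_0$ with $x_0\in C(v_0,c_0)$. Pick a box $K\subset B$ having $x_0$ in its interior. In the $i$th side of $K$, choose numbers $a_i<(x_0)_i<b_i$ outside the $i$th projection of $C(v_0,c_0)\cap K$.

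The boundary of $N=\prod_i(a_i,b_i)$ misses $C(v_0,c_0)$, and (1.6) implies (3.2). By Proposition 1, $v_0$ is a limit of points of $S(B)$. This is impossible for an interior point of $Z(B)$.

Let $\mathcal G$ be the complement of the union of the countably many sets $Z(B)$. It is a dense $G_\delta$. If $v\in\mathcal G$ and $x\in\Sigma(v,0)$, then $v\in S(B)$ for every such ball with $x\in B'$. These balls can be taken arbitrarily small. Lemma 1 now gives

$$x\in\underline{\lim}\;\Sigma_n(v_n,0)\subset\underline{\lim}\;\Sigma_n(v_n,\varepsilon_n).$$

The remaining inclusion, $\overline{\lim}\;\Sigma_n(v_n,\varepsilon_n)\subset\Sigma(v,0)$, follows from (1.4). ∎

## 5. CONSTRAINED PROBLEMS

Consider now

$$\text{minimize }\ \psi(h(x))-\langle x,v\rangle\ \text{ over }x\in U, \tag{5.1}$$

where $h:U\to\mathbb R^k$ is $C^1$ and $\psi:\mathbb R^k\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The multipliers at $x$ form the set

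$$Y(x,v)=\{y\in\partial\psi(h(x))\mid Dh(x)^{T}y=v\}.$$

We call $x$ a *Kuhn–Tucker point* if this set is nonempty.

Nonlinear programs arise when $\psi$ is a coordinate function plus the indicator of the cone describing the equality and inequality constraints. At a Kuhn–Tucker point of such a program, boundedness of $Y(x,v)$ is equivalent to the Mangasarian–Fromovitz condition [5].

We allow $\psi$ to vary in the epigraphical sense used in [13].

**THEOREM 3.** *Let $\psi$ be as above, and assume $h\in C^{1,\theta}$ with $1-2/d<\theta\le1$. Then every $v$ in a dense $G_\delta$ subset of $\mathbb R^d$ has the following property.*

*Let $v_n\to v$. Let $C^1$ maps $h_n$ converge to $h$ locally uniformly together with their derivatives. Let proper convex lower semicontinuous functions $\psi_n$ converge epigraphically to $\psi$. Then each $x$ with $Y(x,v)$ nonempty and bounded is the limit of points $x_n$ which, for all large $n$, are Kuhn–Tucker points for the data $(\psi_n,h_n,v_n)$.*

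*Proof.* For each integer $L>\operatorname{dist}(0,\operatorname{dom}\psi^*)$ put

$$\psi^L(z)=\max_{|y|\le L}\{\langle z,y\rangle-\psi^*(y)\}. \tag{5.2}$$

This function is convex and $L$-Lipschitz. The maximizers in (5.2) form $\partial\psi^L(z)$, while the unrestricted maximizers form $\partial\psi(z)$. Since the maximand is concave, we have:

(a) if $\partial\psi(z)$ meets $\{|y|\le L\}$, then the intersection equals $\partial\psi^L(z)$;

(b) each $y\in\partial\psi^L(z)$ with $|y|<L$ belongs to $\partial\psi(z)$.

Let $f^L=\psi^L\circ h$. The chain rule [1, Theorem 2.3.10] gives $\partial f^L(x)=Dh(x)^T\partial\psi^L(h(x))$. The subgradient inequality for $\psi^L$ and Taylor's estimate for $h$ then give (1.6). Let $\mathcal G$ be the intersection, over $L$, of the sets which Theorem 2 associates with the functions $f^L$.

Define $\psi_n^L$ and $f_n^L$ in the same way. Conjugation preserves epigraphical convergence [13, Theorem 1]. Convergence of $\psi_n^*$ to $\psi^*$ survives the addition of the indicator of $\{|y|\le L\}$, since the interior of that ball meets $\operatorname{dom}\psi^*$ [14]. By [13, Theorem 3], the functions $\psi_n^L$ are therefore finite for large $n$ and converge to $\psi^L$ locally uniformly.

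Cluster points of their subgradients are subgradients of $\psi^L$. The chain rule then shows that $f_n^L\to f^L$.

Let $v\in\mathcal G$, and let $x$ be as stated. Choose an integer $L>\sup\{|y|\mid y\in Y(x,v)\}$. By (a), $v\in\partial f^L(x)$. Theorem 2 gives, for large $n$, points $x_n\to x$ and vectors

$$y_n\in\partial\psi_n^L(h_n(x_n)),\qquad Dh_n(x_n)^Ty_n=v_n.$$

Every cluster point of the bounded sequence $(y_n)$ belongs to $Y(x,v)$, again by (a). Hence $|y_n|<L$ for large $n$. By (b), applied to $\psi_n$, we conclude that $y_n\in\partial\psi_n(h_n(x_n))$. ∎

## 6. FAILURE BELOW THE EXPONENT $1-2/d$

Can the exponent in Theorem 2 be lowered? It cannot, even for differentiable functions and smooth approximations.

**THEOREM 4.** *Let $d\ge3$ and $0<\theta<1-2/d$. On an open half-space $U\subset\mathbb R^d$ there exist $f\in C^{1,\theta}$ and $C^\infty$ functions $f_n$, converging to $f$ locally uniformly together with their gradients, such that:*

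(a) *$\Sigma(v,0)\ne\emptyset$ for every $v\in\mathbb R^d$;*

(b) *for all $v$ outside a meager null set, $\Sigma_n(v,0)=\emptyset$ for every $n$.*

*In particular, (1.5) fails for every $v$.*

The function $f$ will be a cone over the graph constructed in the next lemma. The construction descends from Whitney's function with an interval of critical values [18]. Here the critical values must fill an interval for all slopes at once.

**LEMMA 3.** *If $m\ge2$ and $0<\theta<(m-1)/(m+1)$, there is $w\in C^{1,\theta}(\mathbb R^m)$ whose graph is tangent to every nonvertical hyperplane.*

*Proof.* Let $Q=[-1,1]^m$. Let $\mathcal A$ consist of the affine functions $\ell=c+\langle\cdot,p\rangle$ with $|c|\le1$ and $p\in Q$. For small $r>0$ choose

- a set $\Pi$ of $O(r^{-\theta m})$ slopes which is $r^\theta/4$-dense in $Q$ for the maximum norm;
- levels $-2=c_0<\dots<c_K=2$ with gaps at most $r^{1+\theta}$, where $K=O(r^{-1-\theta})$.

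The grid $4r\mathbb Z^m\cap[-\tfrac12,\tfrac12]^m$ has at least $(8r)^{-m}$ points. List them so that consecutive points differ by $4r$ in a single coordinate. By hypothesis $\theta m+1+\theta<m$. For small $r$ we can therefore allot to each $p'\in\Pi$ its own run of $K+1$ consecutive points.

To the points $y_j$ of this run attach, in order, the affine functions $\ell_j=c_k+\langle\cdot,p'\rangle$, $k=0,\dots,K$. The cubes $Q_j=y_j+rQ$ are disjoint and lie in the interior of $Q$.

We claim that for each $\ell\in\mathcal A$ there is $j$ such that

$$\tilde\ell(z):=r^{-1-\theta}(\ell-\ell_j)(y_j+rz)\quad\text{belongs to }\mathcal A. \tag{6.1}$$

Choose $p'\in\Pi$ within $r^\theta/4$ of the slope $p$ of $\ell$. Along the run of $p'$, consider the numbers

$$(\ell-\ell_j)(y_j)=c-c_k+\langle y_j,p-p'\rangle.$$

If $mr^\theta<8$, they begin positive and end negative. Consecutive ones differ by at most $2r^{1+\theta}$. One of them therefore has absolute value at most $r^{1+\theta}$, and (6.1) holds for that index.

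Fix such an $r$. Choose a smooth $\varphi$, supported in the interior of $Q$, which equals $\ell_j$ near each $Q_j$. For functions $g$ supported in $Q$ put

$$(\mathcal Tg)(y)=\sum_jr^{1+\theta}g\big((y-y_j)/r\big),\qquad\text{and let}\qquad u=\sum_{k\ge0}\mathcal T^k\varphi. \tag{6.2}$$

The first derivatives of $\mathcal T^k\varphi$ are $O(r^{k\theta})$, and its second derivatives are $O(r^{k(\theta-1)})$. Hence $u\in C^1$ and

$$|\nabla u(y)-\nabla u(y')|\le C\sum_k\min\{r^{k\theta},\,r^{k(\theta-1)}|y-y'|\}\le C'|y-y'|^\theta.$$

Since $u=\varphi+\mathcal Tu$, the index in (6.1) satisfies

$$(u-\ell)(y_j+rz)=r^{1+\theta}(u-\tilde\ell)(z)$$

for $z$ in a neighborhood of $Q$. Put $\mu(\ell)=\min_Q\big(|u-\ell|+|\nabla(u-\ell)|\big)$. Then $\mu(\ell)\le r^\theta\mu(\tilde\ell)$. As $\mu$ is bounded on $\mathcal A$, it vanishes there. Thus every $\ell\in\mathcal A$ is tangent to $u$ at a point of $Q$.

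Finally put $w(y)=\sum_{k\ge1}k^2u(y-3ke_1)$. The sum is locally finite and its terms have disjoint supports. For any affine $\ell$, the function $k^{-2}\ell(\cdot+3ke_1)$ belongs to $\mathcal A$ when $k$ is large. So $\ell$ is tangent to $w$. ∎

*Proof of Theorem 4.* Take $m=d-1$, so that $(m-1)/(m+1)=1-2/d$. With $w$ from Lemma 3, define $f(y,t)=t\,w(y/t)$ for $t>0$. Writing $z=y/t$, we have

$$\nabla f(y,t)=\big(\nabla w(z),\ w(z)-\langle z,\nabla w(z)\rangle\big). \tag{6.3}$$

Thus $f\in C^{1,\theta}$. The gradient equals $(p,c)$ exactly when $c+\langle\cdot,p\rangle$ is tangent to $w$ at $z$. This proves (a).

Let $w_n$ be mollifications converging to $w$, and put $f_n(y,t)=t\,w_n(y/t)$. Formula (6.3) gives the asserted convergence. It also exhibits the range of $\nabla f_n$ as a smooth image of $\mathbb R^{d-1}$. Such an image is a countable union of compact null sets, which proves (b).

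Any $v$ is a limit of parameters $v_n$ of the kind in (b), and the last assertion follows. ∎

Two remarks are in order. First, adding $\frac12|z|^2$ in further variables transfers the example to an infinite-dimensional Hilbert space. There no exponent $\theta<1$ suffices.

Second, Theorem 2 depends on the variational structure. Its analogue for equations $\Phi(x)=v$, with $\Phi$ a $\theta$-Hölder vector field, fails for every $\theta<1$ and $d\ge2$. This follows from a construction of Kaufman's type [9].

Take $Q=[-1,1]^d$. For small $r$ there is room for one cube $Q_j=y_j+rQ$ for each point $p_j$ of an $r^\theta$-net of $Q$. In (6.2) replace $r^{1+\theta}$ by $r^\theta$, and take $\varphi=\sum_j\chi_jp_j$. Here the smooth cutoffs $\chi_j$ have disjoint supports in $Q$ and equal $1$ on $Q_j$. As above, the sum is $\theta$-Hölder and its range contains $Q$. Yet each partial sum has its range in a finite union of segments.

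## 7. CATEGORY CANNOT BE REPLACED BY MEASURE

Proposition 2 holds for almost every $v$, as does the classical result for $C^{1,1}$ functions. Theorem 2 has no such strengthening when $\theta<1$.

**THEOREM 5.** *For each $d\ge2$ there exist a function $f$ on $\mathbb R^d$, of class $C^{1,\theta}$ for every $\theta<1$, and $C^\infty$ functions $f_n$ converging to $f$ uniformly together with their gradients, with the following property. For all $v$ in a set of positive measure, $\Sigma(v,0)\ne\emptyset$, while $\Sigma_n(v,0)=\emptyset$ for every $n$.*

*Proof.* It suffices to treat $d=2$ and then add $\frac12|z|^2$ in the other variables. We use perturbations on thin strips, as in convex integration.

Fix a smooth $\chi$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Let $\gamma\in(0,\frac12]$ be a constant to be chosen. Put $a_{-1}=a_0=s_0=1$ and $s_{-1}=2$. For $n\ge1$ put

$$N_n=2^{n^2},\qquad a_n=a_{n-2}/N_n,\qquad s_n=\gamma2^{-n}s_{n-1}a_{n-1}/a_{n-2}. \tag{7.1}$$

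Then $s_1=\gamma/2$, and $s_n=\gamma^2s_{n-2}/N_n$ for $n\ge2$. Consequently

$$4N_ns_n\le s_{n-2}, \tag{7.2}$$

and both $\log_2a_n$ and $\log_2s_n$ are of the form $-n^3/6+O(n^2)$.

The two coordinate directions are *active* alternately. After stage $n$ we shall have a smooth $f_n$ with the following structure.

- The square $[-1,1]^2$ of parameters is tiled by rectangular *cells*. Their half-widths are $a_n$ in the direction active at stage $n$ and $a_{n-1}$ in the other.
- Each cell has its own closed rectangular *island* in the $x$-plane, with corresponding half-widths $s_n$ and $s_{n-1}/2$. The islands are disjoint.
- On each island, $\nabla f_n$ equals the center of its cell.

Start with $f_0=0$, and with $[-1,1]^2$ as both the only cell and its island.

At stage $n$, cut each cell into $N_n$ equal parts in the newly active direction. Their centers are displaced from the old center by amounts $b_j$ with $|b_j|\le a_{n-2}$. By (7.2), the old island contains $N_n$ nonoverlapping strips with half-width $2s_n$ in the active direction and $s_{n-1}$ in the other.

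Let $(\xi,\zeta)$ be coordinates centered in the $j$th strip, with $\xi$ active. To obtain $f_n$, add to $f_{n-1}$ all the functions

$$\beta_j(\xi,\zeta)=b_j\,\xi\,\chi(\xi/s_n)\,\chi(2\zeta/s_{n-1}).$$

The rectangles $|\xi|\le s_n$, $|\zeta|\le s_{n-1}/2$ serve as the new islands. With $C$ depending only on $\chi$, (7.1) gives

$$|\partial_\xi\beta_j|\le Ca_{n-2},\qquad|\partial_\zeta\beta_j|\le C\gamma2^{-n}a_{n-1}. \tag{7.3}$$

Thus the gradient values created in one old island lie in a single rectangle, whose area is $C^2\gamma2^{-n}$ times that of the old cell. Summing over cells and stages, the set $\bigcup_n\nabla f_n(\mathbb R^2)$ has area at most $4C^2\gamma$. Choose $\gamma$ so that this is less than $4$.

The first derivatives of $f_n-f_{n-1}$ are bounded by $2^{-n^3/6+O(n^2)}$. Its second derivatives are bounded by a constant times

$$(a_{n-2}+a_{n-1})/\min\{s_n,s_{n-1}\}=2^{O(n^2)}.$$

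By interpolation, the $C^{1,\theta}$ norms of these differences are summable for each $\theta<1$. So $f_n$ converges in every such norm to a function $f$.

Any $v\in[-1,1]^2$ lies in a nested sequence of cells. The corresponding islands are nested and have a common point $x$, at which $\nabla f(x)=\lim\nabla f_n(x)=v$. The set $[-1,1]^2\setminus\bigcup_n\nabla f_n(\mathbb R^2)$ therefore has the required properties. ∎
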